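# RANDOM PROJECTION WITHOUT CONVEXITY: A BATCH-SIZE THRESHOLD AND A FASTER METHOD FOR TRANSVERSAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random projection methods handle many constraints by visiting a few at a time, and averaging $M$ projections has been proposed as a way to stabilize them. We study these methods for $m$ arbitrary closed sets that are transversal with constant $\kappa$. For feasibility problems, the worst-case batch size needed for mean-square stability is of order $m\kappa$ when $m\ge3$ and $\kappa\ge2$. Every $M>m\kappa-1$ gives linear convergence, while below a constant fraction of $m\kappa$ the expected error can grow geometrically. We then propose the *Anchored Random Projection Method* (ARPM). It reduces the feasibility error by a factor $\epsilon$ with $O(m\kappa\log(1/\epsilon))$ projections, a factor of $m$ fewer than the classical bound for averaged projections. Convergence is local under local transversality and global under global transversality. In the global case, for smooth objectives that are Lipschitz and bounded below, ARPM also finds approximate KKT points at a projection cost linear in $m$.

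*Index Terms*— Random Projection Method, Nonconvex Constraints, Transversality, Stability, Large Scale Optimization

## 1. INTRODUCTION

Projection methods are a standard tool in signal recovery, learning and network computation. With many constraints, it is attractive to project onto one randomly chosen set per iteration (see [2, 3]). The theory of this approach rests mainly on convexity. Yet many sets with cheap projections, such as those describing sparsity, rank or magnitude, are not convex.

We therefore consider the problem

$$\min_x\ F(x)=\mathbf E[f(x;v)]\qquad\text{s.t. } x\in X=\cap_{i=1}^m X_i, \tag{1}$$

where the $X_i\subset\Re^n$ are closed and $X\neq\emptyset$. The case $F=0$ is the *feasibility problem*. Our only further condition on the sets is *transversality*: their normal vectors cannot cancel, as quantified by a constant $\kappa$ in Assumption 1.

Lewis, Luke and Malick [5] proved that under this condition, averaging all $m$ projections converges locally. Their rate amounts to $O(m^2\kappa\log(1/\epsilon))$ projections, the best bound we know for arbitrary closed sets. Alternating projections converge locally for two transversal closed sets [6]. For three or more sets, the results we know on cyclic projections require additional regularity of the individual sets (see [7, 8]). For convex sets, single random projections need only $O(m\kappa\log(1/\epsilon))$ steps (see [3]).

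Between these methods lies the *Incremental Constraint Averaging Projection Method* (ICAPM) of Liu, Gu and Wang [1], which averages $M$ random projections to improve stability. For convex sets it converges for every $M$ (see [1, 4]), so averaging is optional there. Without convexity, two questions arise. How much averaging does stability require? Can randomization still save a factor of $m$?

This paper answers both under transversality.

- For feasibility problems with $m\ge3$ and $\kappa\ge2$, the worst-case threshold for mean-square stability of ICAPM is $M=\Theta(m\kappa)$ (Theorems 1 and 2). Cyclic projections onto three transversal sets can also diverge (Proposition 1).
- A different method, ARPM, solves the feasibility problem with $O(m\kappa\log(1/\epsilon))$ projections (Theorem 3). This is the order of the convex bound above. If transversality is only local, the method must start near the intersection.
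- Under global transversality, ARPM finds approximate KKT points of (1) with a number of projections linear in $m$, provided $F$ is smooth, Lipschitz and bounded below (Theorem 4).

**Outline** Section 2 fixes notation and recalls ICAPM. Section 3 describes ARPM. Section 4 contains the results and their proofs, and Section 5 gives applications.

## 2. PRELIMINARIES

We work in the following setting:

- For any index $i$ and point $x$, we can compute a nearest point $\Pi_ix\in X_i$. Ties are broken by an arbitrary fixed measurable rule.
- For any $x_k$, we can sample an estimate $g_k$ of $\nabla F(x_k)$. For feasibility problems, $g_k=0$.

> **Algorithm 1: ICAPM [1] with batch size $M$**
>
> **for** $k=0,1,2,\ldots$ **do**
>
> (1) Set $y_{k+1}=x_k-\alpha_kg_k$.
>
> (2) Draw $i_1,\ldots,i_M$ independently and uniformly from $\{1,\ldots,m\}$.
>
> (3) Set $x_{k+1}=\frac1M\sum_{j=1}^M\Pi_{i_j}y_{k+1}$.

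We use the following notation.

- $r_i(x)=x-\Pi_ix$ is the residual of constraint $i$.
- $\Phi(x)=\frac1{2m}\sum_i\|r_i(x)\|^2$ is the feasibility error.
- A *normal* to $X_i$ at $p\in X_i$ is a vector $\lambda(y-p)$, where $\lambda\ge0$ and $p$ is a nearest point of $X_i$ to $y$. Residuals are normals, and so is the zero vector.

## 3. ARPM ALGORITHM

ARPM is given in Algorithm 2. During an epoch, the point $x_k$ stays fixed while an inner loop learns a displacement $D$ from one constraint at a time. Each sampled constraint is probed at a point shifted by half of its own residual at $x_k$. This shift anchors the normal that the probe returns: the normal can differ much from the old residual only if the feasibility error decreases (Lemma 3).

> **Algorithm 2: Anchored Random Projection Method (ARPM)**
>
> Choose $x_0\in\Re^n$ and a stepsize $\alpha>0$.
>
> **for** $k=0,1,2,\ldots$ **do**
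>
> (1) Write $v_i=r_i(x_k)$. Compute $\bar v=\frac1m\sum_iv_i$ and $q=\alpha g_k/m$.
>
> (2) Independently draw $T$ uniformly from $\{0,\ldots,m\}$, uniform indices $i_t$, and exponential variables $\theta_t$ of mean 1. Set $D_0=0$.
>
> (3) For $t=0,\ldots,T-1$, calculate
> $$Z_t=\theta_tD_t,\qquad W_t=2\,r_{i_t}\!\left(x_k+Z_t-\tfrac12v_{i_t}\right),$$
> $$D_{t+1}=D_t-\tfrac1{16}\left(W_t-v_{i_t}+\bar v+q+Z_t/m\right).$$
>
> (4) Set $x_{k+1}=x_k+\theta_TD_T$.

If $v_{i_t}$ is recomputed when needed, an epoch uses at most $3m$ projections and stores $O(1)$ vectors. Unlike ICAPM, it includes one full pass through the constraints. For feasibility problems there is no parameter to tune, and $\kappa$ need not be known.

Two ingredients are borrowed. The correction $\bar v-v_{i_t}$ is the control variate of SVRG [9]. Learning a displacement online comes from [10], and scaling it by an exponential variable comes from [11].

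## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence

**Assumption 1** *(Transversality).* *There are $\kappa\ge1$ and a set $\mathcal U$ such that, whenever each $w_i$ is a normal to $X_i$ at some point of $\mathcal U$,*

$$\sum_{i=1}^m\|w_i\|^2\le\kappa\Big\|\sum_{i=1}^mw_i\Big\|^2. \tag{2}$$

*The assumption holds* locally *if $\mathcal U$ is a ball around a point $\bar x\in X$, and* globally *if $\mathcal U=\Re^n$.*

By compactness, the local version is the hypothesis of [5]. One may take any $\kappa\ge1$ that exceeds the square of the condition modulus defined there.

We say that a method *converges with factor $\rho<1$* if there is an event $\mathcal A$ on which $x_k$ converges to a point of $X$ and

$$\mathbf E[\Phi(x_k)1_{\mathcal A}]\le\rho^k\Phi(x_0)\quad\text{for all }k.$$

In the local case we require $\mathbf P(\mathcal A)\to1$ as $x_0\to\bar x$. In the global case we require $\mathbf P(\mathcal A)=1$ for every $x_0$. We write $\mathscr F_k$ for the history up to $x_k$.

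**Lemma 1.** *Let $B$ be a ball around $\bar x$ in the local case, and $\Re^n$ in the global case. Let $\rho<1$, and suppose that whenever $x_k\in B$,*

$$\mathbf E[\Phi(x_{k+1})\mid\mathscr F_k]\le\rho\,\Phi(x_k),\qquad \mathbf E[\|x_{k+1}-x_k\|^2\mid\mathscr F_k]\le C\,\Phi(x_k).$$

*Then the method converges with factor $\rho$.*

*Proof.* Let $S$ be the exit time from $B$. By induction, $\mathbf E[\Phi(x_k)1_{k<S}]\le\rho^k\Phi(x_0)$. Hence

$$\mathbf E\sum_{k<S}\|x_{k+1}-x_k\|\le\frac{\sqrt{C\Phi(x_0)}}{1-\sqrt\rho}.$$

In the local case, Markov's inequality gives $\mathbf P(S<\infty)\to0$ as $x_0\to\bar x$. Almost surely on $\{S=\infty\}$, the path has finite length and $\sum_k\Phi(x_k)<\infty$, so it converges to a point of $X$. □

The sufficient condition on $M$ follows from the usual argument for stochastic gradients under a Polyak–Łojasiewicz inequality (compare [12]).

**Theorem 1** (Large Batches Converge)**.** *Let $F=0$, let Assumption 1 hold, and let $M>m\kappa-1$. Then ICAPM converges with factor $(1+\frac1M)(1-\frac1{m\kappa})$.*

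*Proof.* Fix $x$, close to $\bar x$ in the local case so that every $\Pi_ix$ lies in $\mathcal U$. Let $\bar v$ be the mean residual and $\hat v$ the mean of the sampled residuals. Since $\mathrm{dist}(x-\hat v,X_i)\le\|r_i(x)-\hat v\|$,

$$\mathbf E\,\Phi(x-\hat v)\le\Phi(x)-\|\bar v\|^2+\tfrac12\mathbf E\|\hat v\|^2=\left(1+\tfrac1M\right)\left(\Phi(x)-\tfrac12\|\bar v\|^2\right).$$

By (2), $\|\bar v\|^2\ge2\Phi(x)/(m\kappa)$. Also $\mathbf E\|\hat v\|^2\le2\Phi(x)$, so Lemma 1 applies. □

### 4.2. Convergence Stability

We now show that a batch of this order is necessary. The examples use a construction that makes any family of sets transversal.

**Lemma 2.** *Let $Y_1,\ldots,Y_m\subset\Re^d$ be nonempty and closed, let $\kappa\ge2$, and put $\varepsilon=(\kappa-1)^{-1/2}$. Then the sets*

$$X_i=\{(u,s)\in\Re^d\times\Re^m:\ \mathrm{dist}(u,Y_i)\le\varepsilon s_i\} \tag{3}$$

*satisfy Assumption 1 globally with constant $\kappa$. Write $d_i=\mathrm{dist}(u,Y_i)$, and call $\tau_i=\varepsilon s_i$ the* thickness *of set $i$. If $d_i>\tau_i\ge0$, then $\Pi_i$ changes only $u$ and $\tau_i$, by*

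$$u\mapsto u+\lambda_i(p_i-u),\qquad\tau_i\mapsto\tau_i+\frac{d_i-\tau_i}{\kappa}, \tag{4}$$

*where $p_i$ is a nearest point of $Y_i$ to $u$ and $\lambda_i=(1-\frac1\kappa)(1-\frac{\tau_i}{d_i})$. The squared residual is $(1-\frac1\kappa)(d_i-\tau_i)^2$.*

*Proof.* The set $X_i$ is the union over $p\in Y_i$ of the convex cones $\{\|u-p\|\le\varepsilon s_i\}$. A normal to $X_i$ is a normal to one of these cones. It therefore has the form $w_i=(n_i,-\sigma_ie_i)$ with $\sigma_i\ge\varepsilon\|n_i\|$. Thus

$$\sum_i\|w_i\|^2\le\kappa\sum_i\sigma_i^2\le\kappa\Big\|\sum_iw_i\Big\|^2.$$

The nearest cones are those whose $p$ is nearest to $u$, and (4) is the projection onto such a cone. □

When $d_i\le\tau_i$ the projection does nothing, and we set $\lambda_i=0$. The mechanism of instability is easiest to see with a deterministic order.

**Proposition 1.** *There are three closed sets in $\Re^4$, containing $0$ and globally transversal with $\kappa=30$, such that cyclic projections diverge to infinity from points arbitrarily close to $0$.*

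*Proof.* Let $\gamma=6/5$, and apply Lemma 2 to $Y_i=\{0\}\cup\{\gamma^a:a\in\mathbb Z,\ a\equiv i \bmod 3\}$. Suppose that $0.96\gamma^a\le u\le\gamma^a$ and that all thicknesses lie in $[0,0.04\gamma^a]$. Project onto the set with $i\equiv a+1$.

The midpoint of $\gamma^{a-2}$ and $\gamma^{a+1}$ is below $0.95\gamma^a$. Hence $p_i=\gamma^{a+1}$ and $\tau_i<d_i\le0.2\gamma^{a+1}$. By (4), the new thickness is

$$\tau_i'\le0.04\gamma^a+0.2\gamma^{a+1}/30=0.04\gamma^{a+1},$$

and the new $u$ is $\gamma^{a+1}-\tau_i'$. So the hypothesis holds with $a+1$ in place of $a$. It remains to start from $u=\gamma^a$ and $s=0$, with $a$ a very negative multiple of 3. □

Random sampling has no preferred order, and averaging reduces its noise. The next theorem shows that the remaining noise can still drive the iterates outward. The construction is a ratchet in the sense of statistical physics [13].

**Theorem 2** (Small Batches Are Unstable)**.** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $\kappa\ge2$ and $1\le M\le c\,m\kappa$. Then there are $m$ closed sets in $\Re^{m+2}$, containing $0$ and globally transversal with constant $\kappa$, and an open ray of infeasible points issuing from $0$. For every $x_0$ on this ray, ICAPM with $F=0$ satisfies:*

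*(a) $\mathbf E\,\Phi(x_k)\ge c\,e^{k/(m\kappa)}\Phi(x_0)$ for all $k$.*

*(b) For every $K$, with probability at least $1-Ke^{-cm\kappa}$,*
$$\Phi(x_k)\ge c\,e^{k/(m\kappa)}\Phi(x_0)\quad\text{for all }k\le K.$$

*Proof.* Put $N=m\kappa$. Step 3 below produces absolute constants $M_0$ and $p_0\in(0,1)$. Let $n_0=20001R_0$, where $R_0$ is an integer with $(1-p_0^{20001})^{R_0}\le0.1$. Set

$$\nu=\frac{2000n_0}{N},\qquad J=\lceil\sqrt M\rceil,\qquad \beta=\begin{cases}0,&M\le M_0,\\100J\nu,&M>M_0,\end{cases}\qquad\omega=\frac{3\beta^2}{\nu}.$$

Since $1\le M\le cN$, both $\nu$ and $\omega$ are $O(n_0c)$. Take $c$ so small that $\nu\le10^{-3}$ and $n_0\omega\le1/4$. Then also $\beta\le1/8$.

**Step 1: the sets.** Call $\ell=\nu^{-1}\ln y$ the *level* of $y>0$. Let $A_0,A_1,A_2\subset\Re$ consist of $0$ and the points whose levels lie, respectively, in

$$14+32\mathbb Z,\qquad4+16\mathbb Z,\qquad2+32\mathbb Z.$$

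Define $a(\ell)=0,1,2$ according as $\ell\bmod32$ lies in $[0,13)$, $[13,19)$ or $[19,32)$. These sets have two properties.

- **(P)** For $j\in\mathbb Z$, if $y'$ has level at least $32j-1$, then its nearest points in each $A_a$ have level at least $32j+2$.
- **(F)** If $y'$ has level within $1/2$ of $\ell$, then its nearest points in $A_{a(\ell)}$ have level at least $\ell+1$.

To check them, note that the midpoint of two consecutive points of $A_a$ has a level exceeding the mean of their levels by at most $\nu^{-1}\ln\cosh(16\nu)\le128\nu<1/4$. For (P), the means preceding the levels $14,4,2$ are $-2,-4,-14$. For (F), the means preceding the levels $14,20,34$ are $-2,12,18$.

Split the indices into two groups of size $\lfloor m/3\rfloor$ and a third group containing the rest. Each group has at least $m/5$ members. We define $Y_i\subset\Re^2$, with coordinates $u=(y,z)$, and apply Lemma 2.

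- If $M\le M_0$, the three groups use $A_0\times\{0\}$, $A_1\times\{0\}$ and $A_2\times\{0\}$.
- If $M>M_0$, the two equal groups use the rays $\{z=\beta y,\ y\ge0\}$ and $\{z=-\beta y,\ y\ge0\}$. The third uses the union of the *rows* $\{(y,100j\nu y):y\in A_{j\bmod3}\}$, $j=-J,\ldots,J$.

We call the sets that are not rays *combs*. Start from $u=(y_0,0)$ with $y_0>0$, and $s=0$. By (4), each new $u$ is a convex combination of the old one and the sampled points $p_i$. Thus $u$ stays in the wedge $|z|\le\beta y$.

**Step 2: the level cannot fall far.** The foot of $u$ on a line through $0$ of slope $t\in[-\beta,\beta]$ has abscissa $y'$ with

$$|y'-y|=\frac{|t|\,|z-ty|}{1+t^2}\le2\beta^2y.$$

So the levels of $y$ and $y'$ differ by at most $\omega$. For a ray, $p_i$ is this foot. For a comb, $p_i$ is a point of its row whose abscissa is nearest to the corresponding $y'$.

Suppose the level starts in $[32j,32j+32)$. By (P) and induction, after $k\le n_0$ steps it is at least $32j-k\omega$. Hence, for every outcome of the sampling,

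$$\text{the level falls by at most 33 over any }n_0\text{ or fewer steps.} \tag{5}$$

Each $A_a$ has a point within $17\nu y$ of $y$. So a row at vertical distance $h$ from $u$ has a point within $h+34\nu y$ of $u$. It follows that $d_i\le b_iy$, where $b_i=100\nu$ for combs and $b_i=2\beta$ for rays. Moreover, one step changes $y$ by at most $100\nu y$.

When $M>M_0$, put $\zeta=z/(100\nu y)\in[-J,J]$. If $|\zeta-j|\le1/4$, then row $j$ is within $59\nu y$ of $u$, while all other rows are at least $70\nu y$ away. The nearest comb points then lie in row $j$.

**Step 3: the level rises with probability bounded below.** Define

$$\vartheta=\frac1m\sum_i\frac{\tau_i}{b_iy},\qquad\delta=\frac1{4000}.$$

Call $i$ *thin* if $\tau_i\le b_iy/400$. Suppose $\vartheta\le\delta$. Then at most $m/10$ indices are not thin, so at least half of each group is thin. A thin comb with $d_i\ge3\nu y/4$ has $\lambda_i\ge1/4$. So does a thin ray with $d_i\ge\beta y/2$.

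We define a *successful* step, of conditional probability at least $p_0$, so that the second of two consecutive successful steps raises the level by at least $1/100$.

If $M\le M_0$, success means that all draws are thin members of the group using $A_{a(\ell)}$, where $\ell$ is the current level. This has probability at least $10^{-M_0}$. By (F), it multiplies $y$ by at least $1+\nu/4$.

Now let $M>M_0$. Call a state *aligned* if $|\zeta-j|\le1/4$ for an integer $j\equiv a(\ell^\circ)\pmod 3$, where $\ell^\circ$ is some number within $1/4$ of the current level. In an aligned state, (F) and Step 2 show that every comb point $p_i$ has abscissa at least $(1+3\nu/4)y$.

Success means that at least $M/10$ draws are thin combs, at least $M/5$ draws are rays, and the next state is aligned. A successful step from an aligned state multiplies $y$ by at least

$$1+\tfrac1{10}\cdot\tfrac14\cdot\tfrac34\nu-2\beta^2\ge e^{\nu/100}.$$

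It remains to bound the probability of success. Each draw is a thin comb with probability at least $1/6$, and a ray with probability at least $2/5$. For large $M_0$, the two counting conditions therefore hold with probability at least $1/2$. Condition on the positions and indices of the comb draws, and suppose these conditions hold.

Let $\ell^\circ$ be the level of the next iterate with the ray contributions omitted. It is now fixed, and it is within $\omega$ of the true next level. The next vertical coordinate $z^+$ is a constant plus $M^{-1}\sum\xi$. The sum runs over the ray draws, and the $\xi$ are i.i.d. with $|\xi|\le2\beta y$.

The upper ray gives $\xi\ge0$ and the lower ray gives $\xi\le0$. One of them is at vertical distance at least $\beta y$, and its thin members give $|\xi|\ge\beta y/8$. With $\xi'$ an independent copy,

$$\mathrm{Var}\,\xi=\tfrac12\mathbf E(\xi-\xi')^2\ge\tfrac14\cdot\tfrac12\cdot(\beta y/8)^2.$$

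Consequently $\zeta'=z^+/(100\nu y)$ has standard deviation in $[1/60,4]$. By the Berry–Esseen theorem, its distribution function is within $O(M^{-1/2})$ of the Gaussian one with the same mean and variance, with an absolute implied constant.

Choose $j\equiv a(\ell^\circ)\pmod3$ within $3/2$ of the mean of $\zeta'$. For a sufficiently large absolute $M_0$, the event $|\zeta'-j|\le1/8$ has probability at least an absolute positive constant. The next value of $\zeta$ differs from $\zeta'$ by at most $100\nu J=\beta\le1/8$. On this event the next state is therefore aligned, which establishes $p_0$.

**Step 4: growth outruns the thickness.** A *block* is $n_0$ consecutive steps, and a *round* is $\Lambda=\lceil1/(100\nu)\rceil$ blocks. Suppose a round starts with $\vartheta\le\delta/4$ and $y=y_*$.

By (5), during the round $y$ is always at least half of each of its earlier values in the round, since $33\Lambda\nu<\ln2$. By (4), one step increases $m^{-1}\sum_i\tau_i/b_i$ by at most $y/N$. Hence, throughout the round,

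$$\vartheta\le\frac\delta4\cdot\frac{y_*}{y}+\frac{2\Lambda n_0}{N}\le\frac\delta4\cdot\frac{y_*}y+\frac\delta8\le\delta. \tag{6}$$

Step 3 thus applies at every step. With conditional probability at least $0.9$, a block contains 20001 consecutive successes. The last 20000 of them raise the level by at least 200, so by (5) the block gains at least 134. Any block loses at most 33.

By Hoeffding's inequality, at least $0.8\Lambda$ blocks gain 134 or more, except with probability $e^{-\Lambda/50}$. After decreasing $c$, this probability is at most $\min\{e^{-cN},1/2\}$. In the good case the level rises by at least $100\Lambda\ge1/\nu$. Then $y$ is multiplied by at least $e$, and (6) restores $\vartheta\le\delta/4$.

**Step 5: the error.** Let $b=\max_ib_i$, so that $\Phi(x_0)\le b^2y_0^2/2$. At any time, some group has $d_i\ge by/20$. For $M>M_0$ it is the farther ray. For $M\le M_0$ it uses $A_0$ or $A_2$, whose levels are at least 12 apart. When $\vartheta\le\delta$, the thin members of this group give $\Phi\ge(by/25)^2/40$.

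A round has at most $N$ steps. So by time $k$, a number $j\ge k/N-1$ of rounds have been completed. If all of them were good, then $y\ge e^jy_0/2$ and

$$\Phi(x_k)\ge c_1e^{2j}\Phi(x_0)$$

for an absolute constant $c_1>0$. A union bound gives (b). The same event has probability at least $2^{-j}$, which gives (a). □

Theorems 1 and 2 locate the threshold up to an absolute constant, which we have not tried to optimize. Even for $\kappa=2$, the required batch is proportional to the total number of constraints.

Part (b) shows that growth is the typical behavior over an exponentially long horizon. It does not assert that individual trajectories diverge forever.

### 4.3. Convergence Rate of ARPM

Fix one epoch, write $x=x_k$, and condition on $x$ and $q$. For the analysis, continue the inner loop through $t=m$. Let $(Z,i,W)$ denote $(Z_T,i_T,W_T)$. Then $x_{k+1}=x+Z$, and $i$ is uniform and independent of $Z$. Put

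$$V=\mathbf E\|W-v_i\|^2,\qquad\Gamma=\Phi(x)-\mathbf E[\Phi(x+Z)+q'Z].$$

These expectations are finite because $\|W_t\|\le2\|Z_t\|+\|v_{i_t}\|$. The next lemma holds for all closed sets.

**Lemma 3** (One Epoch)**.**

$$\Gamma\ge\frac V{16}+\frac{\mathbf E\|Z\|^2}{4m}+\frac m{64}\|\mathbf EW+q\|^2. \tag{7}$$

*Proof.* Define

$$h_j(D)=\mathrm{dist}^2(x+D-\tfrac12v_j,X_j)+\tfrac14\|v_j\|^2,\qquad w_j(D)=2r_j(x+D-\tfrac12v_j),$$

$$\Psi(D)=\frac1m\sum_jh_j(D)+q'D+\frac{\|D\|^2}{2m}.$$

The midpoint of $x$ and $\Pi_jx$ is at distance $\|v_j\|/2$ from $X_j$. Hence $h_j(0)=\|v_j\|^2/2$ and $\Psi(0)=\Phi(x)$.

Write $w=w_j(D)$. Then $h_j(D)=(\|w\|^2+\|v_j\|^2)/4$, and the point $x+D-(w+v_j)/2$ lies in $X_j$. The parallelogram law gives

$$h_j(D)\ge\tfrac12\mathrm{dist}^2(x+D,X_j)+\tfrac18\|w_j(D)-v_j\|^2.$$

With $U=\mathbf E\|Z\|^2/m$, we obtain

$$\mathbf E\Psi(Z)-\Phi(x)\ge-\Gamma+V/8+U/2. \tag{8}$$

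Next, the function $\theta\mapsto h_j(\theta D)$ is locally Lipschitz and grows at most quadratically. At each $\theta$, freezing the nearest point gives a smooth upper bound that touches it there. So its derivative is $w_j(\theta D)'D$ almost everywhere. For exponential $\theta$, integration by parts yields

$$\mathbf E\,h_j(\theta D)-h_j(0)=\mathbf E[w_j(\theta D)'D].$$

Let $G_t=W_t-v_{i_t}+\bar v+q+Z_t/m$. Since $\mathbf E\theta=1$ and $\mathbf E\theta^2=2$, the last identity implies

$$\mathbf E[G_t'D_t]=\mathbf E\Psi(Z_t)-\Phi(x).$$

Expand $\|D_{t+1}\|^2=\|D_t-G_t/16\|^2$ and sum over $t=0,\ldots,m$. This gives

$$\mathbf E\|D_{m+1}\|^2=(m+1)\left[-\tfrac18\big(\mathbf E\Psi(Z)-\Phi(x)\big)+\tfrac1{256}\mathbf E\|G_T\|^2\right].$$

The left side is at least $\|\mathbf ED_{m+1}\|^2=(m+1)^2\|\mathbf EG_T\|^2/256$. Because $\bar v+q$ is constant,

$$\mathbf E\|G_T\|^2-\|\mathbf EG_T\|^2\le\mathbf E\|W-v_i+Z/m\|^2\le2V+2U.$$

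Therefore

$$\mathbf E\Psi(Z)-\Phi(x)\le\frac{V+U}{16}-\frac m{32}\|\mathbf EG_T\|^2. \tag{9}$$

Finally, $\mathbf EG_T=\mathbf EW+q+\mathbf EZ/m$, so $m\|\mathbf EG_T\|^2\ge\frac m2\|\mathbf EW+q\|^2-U$. Combining this with (8) and (9) proves (7). □

We cannot apply (2) directly to $\mathbf EW$, because an average of normals to a nonconvex set need not be a normal. Instead we select one normal per set at random, as in Maurey's empirical method [14].

Let $W^{(1)},\ldots,W^{(m)}$ be independent, with $W^{(j)}$ distributed as $W$ given $i=j$. Each $W^{(j)}$ is a normal to $X_j$, and its variance is at most $\mathbf E\|W^{(j)}-v_j\|^2$. Thus

$$\mathbf E\Big\|\sum_jW^{(j)}+mq\Big\|^2\le m\left(m\|\mathbf EW+q\|^2+V\right). \tag{10}$$

Lemma 3 controls both terms on the right.

**Theorem 3** (Convergence Rate)**.** *Let $F=0$ and let Assumption 1 hold, locally or globally. Then ARPM converges, in the corresponding sense, with factor $1-\frac1{100\kappa}$ per epoch. In particular, for $0<\epsilon\le1/2$, $O(m\kappa\log(1/\epsilon))$ projections give $\mathbf E[\Phi(x_k)1_{\mathcal A}]\le\epsilon\,\Phi(x_0)$.*

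*Proof.* Here $q=0$ and $\Gamma\le\Phi(x)$. So (7) gives

$$\mathbf E\|Z\|^2\le4m\Phi(x),\qquad V\le16\Phi(x),\qquad\mathbf E\|W\|^2\le2V+4\Phi(x)\le36\Phi(x). \tag{11}$$

In the global case, apply (2) to the $W^{(j)}$. By (10) and (7),

$$\mathbf E\|W\|^2\le\kappa\left(m\|\mathbf EW\|^2+V\right)\le64\kappa\Gamma.$$

The triangle inequality in $L^2$ then gives

$$\sqrt{2\Phi(x)}\le\sqrt{\mathbf E\|W\|^2}+\sqrt V\le(8\sqrt\kappa+4)\sqrt\Gamma.$$

Hence $\Gamma\ge\Phi(x)/(72\kappa)$.

In the local case, $W$ is a normal at a point within $3\|x-\bar x\|+2\|Z\|$ of $\bar x$. So there is $\varrho>0$ such that this point lies in $\mathcal U$ whenever $\|Z\|\le\varrho$ and $x$ is near $\bar x$. Put $\tilde W=W1_{\|Z\|\le\varrho}$, which is always a normal at a point of $\mathcal U$.

By (11), $\pi=\mathbf P(\|Z\|>\varrho)\to0$ as $x\to\bar x$, and

$$\mathbf E\|\tilde W-v_i\|^2\le V+2\pi\Phi(x),\qquad\|\mathbf E\tilde W-\mathbf EW\|^2\le36\pi\Phi(x).$$

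Repeating the global argument with $\tilde W$ gives $2\Phi(x)\le144\kappa\Gamma+o(\Phi(x))$. Thus $\Gamma\ge\Phi(x)/(100\kappa)$ on a ball around $\bar x$.

In both cases, Lemma 1 applies with $C=4m$. □

For arbitrary closed transversal sets, the resulting guarantees are as follows.

| Method | Projections to reduce the error by a factor $\epsilon$ |
|---|---|
| Cyclic projections | may diverge |
| ICAPM, $M\le c\,m\kappa$ | may be unstable in mean square |
| ICAPM, $M=\lceil2m\kappa\rceil$ | $O(m^2\kappa^2\log(1/\epsilon))$ |
| Averaged projections [5] | $O(m^2\kappa\log(1/\epsilon))$ |
| ARPM | $O(m\kappa\log(1/\epsilon))$ |

### 4.4. Convergence with an Objective

The same epoch bound handles problem (1).

**Theorem 4** (Approximate KKT Points)**.** *Let Assumption 1 hold globally. Suppose that $\nabla F$ is $L$-Lipschitz, $\|\nabla F\|\le G$, $\Delta=F(x_0)-\inf F<\infty$, and $\mathbf E\|g_k-\nabla F(x_k)\|^2\le\sigma^2$. Run $K$ epochs of ARPM with $\alpha\le1/(4L)$. Let $\hat x$ be uniform among $x_0,\ldots,x_{K-1}$, and put*

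$$R=\frac{m\Phi(x_0)+\alpha\Delta}{\alpha^2K}+4\sigma^2.$$

*Then there are random points $p_j\in X_j$, with normals $n_j$ to $X_j$ at $p_j$, such that*

$$\mathbf E\Big\|\nabla F(\hat x)+\sum_jn_j\Big\|^2\le129R,$$

$$\mathbf E\sum_j\mathrm{dist}^2(\hat x,X_j)+\max_j\mathbf E\|p_j-\hat x\|^2\le C\kappa\alpha^2(G^2+R),$$

*where $C$ is an absolute constant.*

*Proof.* Consider an epoch starting at $x$ with gradient estimate $g$. Let

$$Q=\tfrac1{64}\left(4mV+\|m\mathbf EW+\alpha g\|^2\right).$$

Smoothness, Young's inequality and $\alpha L\le1/4$ give

$$\alpha F(x+Z)\le\alpha F(x)+\alpha g'Z+4\alpha^2\|g-\nabla F(x)\|^2+\tfrac3{16}\|Z\|^2.$$

Combine this with $m$ times (7). The expectation of $m\Phi+\alpha F$ decreases by at least $\mathbf E[Q+\|Z\|^2/16]-4\alpha^2\sigma^2$. Summing over the epochs, we find that for the epoch starting at $\hat x$,

$$\mathbf E[Q+\|Z\|^2/16]\le\alpha^2R. \tag{12}$$

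For that epoch, take the independent copies $W^{(j)}$ together with their displacements $Z^{(j)}$. Set

$$n_j=W^{(j)}/\alpha,\qquad p_j=\hat x+Z^{(j)}-\tfrac12\big(W^{(j)}+v_j\big).$$

By (10) and (12), $\mathbf E\|g+\sum_jn_j\|^2\le64R$. The first claim follows because $128R+2\sigma^2\le129R$.

By (2) and the first claim, $\mathbf E\sum_j\|W^{(j)}\|^2\le2\kappa\alpha^2(G^2+129R)$. Also, by (12),

$$\mathbf E\sum_j\|v_j\|^2\le2\,\mathbf E\sum_j\|W^{(j)}\|^2+32\alpha^2R.$$

Finally, $\|p_j-\hat x\|^2\le2\|Z^{(j)}\|^2+\|W^{(j)}\|^2+\|v_j\|^2$. Each $Z^{(j)}$ has the law of $Z$, so (12) completes the second claim. □

For a feasible $x_0$ and small $\epsilon$, choose $\alpha=\epsilon/\sqrt\kappa$, $K=\lceil\sqrt\kappa\,\epsilon^{-3}\rceil$, and gradient batches with $\sigma\le\epsilon$. Both bounds are then $O(\epsilon^2)$, with constants depending on $G$ and $\Delta$. The cost is $O(m\sqrt\kappa\,\epsilon^{-3})$ projections.

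## 5. APPLICATIONS FOR ARPM

Lemma 2 also supplies problems to which Theorem 4 applies without any geometric assumption. For arbitrary nonempty closed sets $Y_i$, consider the problem with slack variables

$$\min_{u,s}F(u,s)\qquad\text{s.t. }\mathrm{dist}(u,Y_i)\le s_i,\quad i=1,\ldots,m. \tag{13}$$

Its constraints are globally transversal with $\kappa=2$, and $s_i=\mathrm{dist}(u,Y_i)$ gives a feasible start. Each projection consists of one projection onto $Y_i$ and one onto a circular cone. If $F$ and its gradient estimates satisfy the hypotheses of Theorem 4, then $O(m\epsilon^{-3})$ projections suffice.

Nonconvex versions of both applications in [1] have the form (13):

- In semi-supervised SVM, an unlabeled point $a_i$ contributes the set $Y_i=\{(\phi,b):|\phi'a_i+b|\ge1\}$.
- In a network, an edge can replace the consensus constraint by any closed relation between its endpoints, such as a measured distance.

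## 6. CONCLUSION

For transversal closed sets with $m\ge3$ and $\kappa\ge2$, ICAPM needs a batch of order $m\kappa$ to guarantee mean-square stability (Theorems 1 and 2). Randomization can nevertheless save a factor of $m$. ARPM solves the feasibility problem with $O(m\kappa\log(1/\epsilon))$ projections, locally or globally according to the assumption (Theorem 3), and it extends to smooth objectives in the global case (Theorem 4). We leave open the exact constant in the threshold, and whether the dependence of Theorem 3 on $\kappa$ is optimal.
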